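\documentclass[journal,11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\newcommand{\E}{\mathbb E}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cV}{\mathcal V}
\newcommand{\da}{\mathsf a}
\newcommand{\db}{\mathsf b}
\newcommand{\ntr}{\overline{\tr}\,}
\newcommand{\pto}{\overset{P}\longrightarrow}

\begin{document}
\title{A Cubic-Time Receiver for Joint Channel Estimation and BPSK Detection in Correlated Massive MIMO: Exact State Evolution and Conditions for Bayes Optimality}
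\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the detection of BPSK data in a receive-correlated Rayleigh block-fading MIMO system whose receiver learns the channel from the unknown data as well as from orthogonal pilots. The numbers of users, antennas and data slots grow proportionally, so the task is a matrix factorization of extensive rank. We construct a receiver that alternates matrix polynomials with entrywise polynomials and has cubic cost for each fixed accuracy. Its mean square error (MSE) and bit error rate (BER) follow an exact scalar recursion at every SNR, and no receiver with the same number of such layers does better. Suppose that the recursion has no fixed point beyond the one it reaches, and that this fixed point satisfies an explicit inequality. Then the receiver comes arbitrarily close to the best MSE and BER of any receiver, whatever its complexity. With more than one antenna per two users and a nonsingular limiting correlation spectrum, both conditions hold for each pilot--data power split at all SNRs outside a bounded range in dB. They hold at every SNR if the number of antennas per user and the pilot share of the energy are large enough.
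\end{abstract}

\section{Introduction}
A massive multiple-input multiple-output (MIMO) receiver has to learn its channel afresh in each coherence block. The usual design estimates the channel from pilots and then detects each data vector separately, and the pilot--data power split is tuned for that design \cite{hh}. For the box-relaxation decoder, the exact large system bit error rate (BER) is known with perfect channel state information \cite{txh}. Alrashdi \cite{src} obtained it with receive correlation and estimated channels, and used it to allocate power.

The received data also carry information about the channel. It is therefore natural to ask for the lowest BER that is possible in the model of \cite{src}, and for an efficient receiver that attains it. This means factoring a noisy product of two matrices whose three dimensions are comparable. Replica predictions were given in \cite{kab,wen}, together with algorithms based on bilinear approximate message passing \cite{bigamp}. Maillard \emph{et al.} \cite{mai} argued that these predictions are not exact and that the proposed state evolution does not track the algorithm. They left the exact theory and the design of a matching algorithm open. Related work treats rotationally invariant estimators \cite{pm}, low-degree denoising of the product \cite{sem}, a conjectural phase diagram \cite{bar}, and Cram\'er--Rao bounds \cite{zka}. We know of no published exact state evolution for this problem with discrete data, nor of an efficient algorithm proved to attain its Bayes-optimal BER at a fixed signal-to-noise ratio (SNR).

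In this work, we obtain the first at all parameter values and the second under explicit conditions. At each step, our receiver converts what it knows about the binary phase shift keying (BPSK) symbols into a \emph{virtual superimposed pilot}. It then processes the whole block as if the data were Gaussian. Theorem~\ref{t1} gives its exact mean square error (MSE) and BER. Theorem~\ref{t2} shows that it is the best receiver built from matrix products and odd entrywise polynomials. Theorem~\ref{t3} gives conditions under which it is the best of all receivers.

The receiver uses the extrinsic-message principle of orthogonal and vector approximate message passing \cite{oamp,vamp}, and Theorem~\ref{t2} is modeled on the optimality theorem of \cite{cmw}. Those works iterate vectors against a known matrix, whereas here the iterates are matrices that multiply one another. Our main tool is a Gaussian equivalence principle for such iterations. It extends the one-layer phenomenon of \cite{pw} and is proved with diagram expansions of the kind used in \cite{amp,jp}.

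Section~\ref{model} sets up the model and Section~\ref{main} states the results. Section~\ref{num} works out an example. The proofs are in Section~\ref{proofs} and the Appendix, and Section~\ref{concl} concludes.

\section{System Model}\label{model}
We use the real-valued model of \cite{src}, with $n$ users and $m$ receive antennas. The channel is $A=R^{1/2}H$, where $R\succeq0$ is a known $m\times m$ correlation matrix. It is constant over $T_p\ge n$ pilot slots and $T_d$ data slots. The data phase produces
\begin{equation}
Y=GX+Z,\qquad G:=\sqrt{\rho_d/n}\,A,
\end{equation}
where $X$ is uniform on $\{\pm1\}^{n\times T_d}$. The letters $H$, $Z$, $W$ and their variants denote independent matrices with iid $\mathcal N(0,1)$ entries. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $C$ for constants independent of $n$.

\subsection{Channel Estimation}
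Orthogonal pilots yield the sufficient statistic $Y_p=\sqrt{e_p}\,A+Z_p$. Let $\rho$ be the average power and $\alpha\in(0,1)$ the share of the energy spent on data. Let $\tau$ and $\tau_d$ be the limits of $(T_p+T_d)/n$ and $T_d/n$. Then
$$\rho_d=\alpha\rho\tau/\tau_d,\qquad e_p=(1-\alpha)\rho\tau.$$
Given the pilots, $G=\widehat G_p+d(R)^{1/2}H'/\sqrt n$, where $\widehat G_p:=\E[G|Y_p]$ and $d(r):=\rho_dr/(1+e_pr)$.

\subsection{Symbol Detection via Iterative Receivers}
An \emph{array} is a random matrix whose rows, and whose columns, are indexed by antennas, users or slots. Arrays with matching index types are multiplied by $B\cdot B':=BB'/\sqrt n$. A \emph{matrix polynomial} in given arrays is a linear combination of products of these arrays, their transposes and $\sqrt nR$. Its form and coefficients do not depend on $n$.

A \emph{$k$-layer receiver} starts from $Y$ and $Y_p$. In each layer, it forms finitely many $n\times T_d$ matrix polynomials in the arrays it holds. It then applies finitely many odd multivariate polynomials to them entrywise and stores the results. After $k$ layers, it again forms finitely many $n\times T_d$ matrix polynomials. Its estimate $\widehat X$ is a bounded continuous entrywise function of these. Its decision $X^*$ is the sign of one of them, whose mean square entry must have a positive limit. None of these functions depends on $n$, so the cost is $O(n^3)$ operations per block.

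This class includes fixed numbers of iterations of decision-directed and soft data-aided schemes, with polynomials in place of their matrix inverses and symbol nonlinearities. The performance metrics are
$$\mathrm{MSE}:=\frac{|\widehat X-X|^2}{nT_d},\qquad \mathrm{BER}:=\frac{\#\{(i,t):X^*_{it}\ne X_{it}\}}{nT_d}.$$

\section{Large System Analysis and Power Optimization}\label{main}
\subsection{Large System Error Analysis}
The following two assumptions hold throughout.
\begin{assumption}
As $n\to\infty$, $m/n\to\beta\in(0,\infty)$ and $T_d/n\to\tau_d\in(0,\infty)$, while $\rho_d,e_p>0$ are fixed.
\end{assumption}
\begin{assumption}
We have $\|R\|\le r_{\max}$, and the eigenvalue distribution of $R$ converges to a law $\nu$ with mean one.
\end{assumption}

The results involve two scalar functions. The first describes the symbols. Let $\mmse(\gamma)$ be the minimum MSE of a BPSK symbol $x$ observed as $x+\mathcal N(0,1/\gamma)$, and put
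\begin{equation}
\lambda(\gamma):=\frac1{\mmse(\gamma)}-\gamma.
\end{equation}
This function increases strictly from $1$ to $\infty$.

The second describes the channel. For $\ell\ge1$, the \emph{reference system} is the system of Section~\ref{model} with iid $\mathcal N(0,1)$ data and the extra observation $M=\sqrt{\ell-1}\,X+W$. Equivalently, a fraction $1-1/\ell$ of the data power is a known superimposed pilot. In this system, define
\begin{equation}\label{Edef}
\cE(\ell):=\inf_P\lim_{n\to\infty}\frac{\E|X-P(Y,Y_p,M)|^2}{nT_d},\qquad \Gamma(\ell):=\frac1{\cE(\ell)}-\ell,
\end{equation}
where $P$ runs over matrix polynomials. For each degree, \eqref{Edef} is a finite least squares problem. Its coefficients are moments of Gaussian matrices, which are found by counting non-crossing pairings \cite{ms}. Thus $\cE$ is a decreasing limit of explicit quantities, although we have no closed form for it.

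The \emph{state evolution} is
\begin{equation}\label{se}
\gamma_0:=\Gamma(1),\qquad\gamma_{k+1}:=\Gamma(\lambda(\gamma_k)).
\end{equation}
It is nondecreasing and converges to a fixed point $\gamma_*$ (Lemma~\ref{ref}).

The proposed receiver maintains an array $S$ that behaves like $X$ plus Gaussian noise of variance $1/\gamma$. It starts with Step 2 below, at $\ell=1$ and without $M$, and then repeats both steps.
\begin{enumerate}
\item Form the virtual pilot $M\propto\tanh(\gamma S)-\gamma\mmse(\gamma)S$, using a polynomial approximation. Its quality is $\ell\approx\lambda(\gamma)$.
\item Apply to $(Y,Y_p,M)$ a nearly optimal polynomial from \eqref{Edef}. Subtract the multiple of $M$ that makes the result uncorrelated with the noise in $M$, and rescale. This is the new $S$, with $\gamma\approx\Gamma(\ell)$.
\end{enumerate}
It outputs $\widehat X=\tanh(\gamma S)$ and $X^*=\mathrm{sign}(S)$. Below, $Q$ is the standard normal tail function.

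\begin{theorem}[MSE and BER of the proposed receiver]\label{t1}
For every $k\ge0$ and $\varepsilon>0$, the polynomials can be chosen so that the proposed receiver has $k$ layers and, for some $\gamma>\gamma_k-\varepsilon$,
$$\mathrm{MSE}\pto\mmse(\gamma),\qquad\mathrm{BER}\pto Q(\sqrt\gamma).$$
\end{theorem}

\begin{theorem}[Optimality among iterative receivers]\label{t2}
The MSE and BER of every $k$-layer receiver converge in probability. Their limits are at least $\mmse(\gamma_k)$ and $Q(\sqrt{\gamma_k})$, respectively.
\end{theorem}
\begin{proof}
Both theorems are proved in Section~\ref{p12}.
\end{proof}

\begin{remark}\normalfont
Both theorems remain true, with the same proofs, if $R$ is excluded from all the receiver's polynomials and from \eqref{Edef}. The receiver then depends on $R$ only through $\nu$. The two recursions give the exact price, for iterative receivers, of not knowing the eigenvectors of $R$.
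\end{remark}

We now compare with arbitrary receivers. Let $\mathrm{MSE}_{\rm opt}$ and $\mathrm{BER}_{\rm opt}$ be the smallest expected MSE and BER over all functions of $(Y,Y_p,R)$. Define
$$\kappa:=d(r_{\max})(\sqrt\beta+\sqrt{\tau_d})^2,\qquad L:=\rho_d(\sqrt\beta+\sqrt{r_{\max}})^2.$$
Let $\gamma_p$ be the smallest solution of
\begin{equation}\label{gp}
\gamma=\beta\int\frac{a(r)}{1+a(r)\mmse(\gamma)}\,\nu(\mathrm dr),\qquad a(r):=\frac{\rho_dr-d(r)}{1+d(r)}.
\end{equation}
This is the fixed point equation obtained when the channel is estimated from the pilots alone.

\begin{theorem}[Bayes optimality]\label{t3}
Suppose that
\begin{enumerate}
\item[(i)] $\lambda(\gamma_*)>\kappa$, and
\item[(ii)] the equation $\gamma=\Gamma(\lambda(\gamma))$ has no solution larger than $\gamma_*$.
\end{enumerate}
Then $\mathrm{MSE}_{\rm opt}\to\mmse(\gamma_*)$ and $\mathrm{BER}_{\rm opt}\to Q(\sqrt{\gamma_*})$. Hence, for every $\varepsilon>0$, the proposed receiver comes within $\varepsilon$ of both limits with $O_\varepsilon(n^3)$ operations. Conditions (i) and (ii) both hold if
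\begin{equation}\label{cond}
\lambda(\gamma)>\kappa+(\gamma+\kappa)(L-\gamma)\quad\text{for all }\gamma\in[\gamma_p,L].
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
Condition \eqref{cond} holds in each of the following cases.
\begin{enumerate}
\item[(a)] $\rho$ is below a positive threshold that depends on the other parameters.
\item[(b)] $\beta\,\nu(\{r>0\})>1/2$, and $\rho$ is above a finite threshold that depends on the other parameters.
\item[(c)] $\rho$ is arbitrary, $\beta/r_{\max}$ exceeds an absolute constant, and $\alpha$ is below a positive threshold that depends on $\beta$ and $\tau_d$.
\end{enumerate}
\end{corollary}
\begin{proof}
The theorem and its corollary are proved in Section~\ref{p3}.
\end{proof}

\begin{remark}\normalfont
These are exact statements at a fixed SNR, where the optimal BER is positive. A condition like (ii) is to be expected, since message passing can stop at a suboptimal fixed point even when the channel is known. Condition (i) comes from our method, and we do not know whether it can be removed.
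\end{remark}

\subsection{Optimal Power Allocation}
By Theorems~\ref{t1} and~\ref{t2}, the infima of the limiting MSE and BER over iterative receivers are strictly decreasing functions of one number, $\gamma_*(\alpha)$. Both criteria therefore lead to the allocation problem $\sup_{0<\alpha<1}\gamma_*(\alpha)$. The same coincidence was observed numerically for the box relaxation in \cite{src}. On any set of splits where (i) and (ii) hold, this problem also gives the best split for the Bayes-optimal receiver.

\section{Numerical Example}\label{num}
We evaluate the conditions for $\beta=\tau_d=1.5$, $\tau=2.5$ and $\alpha=0.5$, as in the experiments of \cite{src}, with $R=I$. The numbers below follow from the bounds \eqref{scalar}; no simulation is involved.

Here $\rho_d=5\rho/6$, $e_p=5\rho/4$, $L<4.13\rho$, and $\kappa<4$ at every SNR. Since $\lambda(4.5)\ge e^{2.25}-4.5>4$, condition (i) holds whenever $Q(\sqrt{\gamma_*})\le1.6\%$.

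For \eqref{cond}, it suffices that $\lambda(\gamma_p)>\kappa+(L+\kappa)^2/4$. If $\rho\le0.1$, the right side is less than one. If $\rho\ge24$, then $a:=a(1)\ge0.49\rho$. Equation \eqref{gp} gives first $\gamma_p\ge a$, and then $\gamma_p\ge1.5a/(1+ae^{-a/2})\ge0.71\rho$. At $\rho=24$ this yields $\lambda(\gamma_p)>4900$ against a right side below $2700$, and the gap grows with $\rho$. These crude bounds certify Bayes optimality below $-10$ dB and above $14$ dB. Theorems~\ref{t1} and~\ref{t2} also apply in between.

\section{Proofs}\label{proofs}
We use two standard facts. First, let $x$ have Gaussian tails and be observed as $S^{1/2}x+z$, with $S\succeq0$ and $z$ standard Gaussian. If $\cI(S)$ is the mutual information and $\Sigma$ the posterior covariance, then \cite{pp}
\begin{equation}\label{immse}
\nabla\cI(S)=\tfrac12\E\Sigma,\qquad D(\E\Sigma)[\Delta]=-\E[\Sigma\Delta\Sigma].
\end{equation}
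Second, if $q$ is $c$-strongly log-concave, the Wasserstein distance satisfies \cite{ov}
\begin{equation}\label{lsi}
W_2(p,q)^2\le c^{-2}\,\E_p|\nabla\log(p/q)|^2.
\end{equation}

For one BPSK symbol, $\Sigma\in[0,1]$ and $\lambda'=\E\Sigma^2/(\E\Sigma)^2-1$. Also $\E\sqrt\Sigma=e^{-\gamma/2}$, and projecting the observation on $[-1,1]$ gives an MSE of at most $1/(2\gamma)$. Hence, for $\gamma>0$,
\begin{equation}\label{scalar}
0<\lambda'(\gamma)<\frac1{\mmse(\gamma)},\qquad\mmse(\gamma)\le\min\Big\{e^{-\gamma/2},\frac1{2\gamma}\Big\}.
\end{equation}

\subsection{Technical Tool: Gaussian Equivalence for Matrix Iterations}
By rotating the antennas, we may take $R$ diagonal. An array $B$ is \emph{null} if $\E|B|^2=o(n^2)$. The covariance of two $n\times T_d$ arrays is the limit of the expected product of corresponding entries.

\begin{lemma}\label{ge}
There are two mutually uncorrelated linear spaces of $n\times T_d$ arrays, the \emph{fields} and the \emph{local arrays}, such that $X$ is local and the following hold up to null arrays.
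\begin{enumerate}
\item[(a)] For fields $\Xi_1,\dots,\Xi_k$, the joint empirical moments of the entries of $(X,\Xi_1,\dots,\Xi_k)$ converge in $L^2$ to those of $(x,\xi)$. Here $\xi$ is centered Gaussian and independent of the BPSK symbol $x$.
\item[(b)] For an odd polynomial $f$ applied entrywise, $f(X,\Xi_1,\dots,\Xi_k)-\sum_j\E[\partial_{\xi_j}f(x,\xi)]\,\Xi_j$ is local.
\item[(c)] Let $B_1,\dots,B_k$ be local. Every $n\times T_d$ matrix polynomial in $\sqrt nR^{1/2}$, $H$, $Z_p$, $Z$ and the $B_j$ equals $\sum_jb_jB_j$ plus a field. The $b_j$ and the variance of the field are the same as if the $B_j$ were jointly Gaussian arrays with iid entries and the same covariances, independent of $(H,Z_p,Z)$.
\end{enumerate}
The null terms stay null under further matrix products and odd entrywise polynomials.
\end{lemma}

\begin{proof}
\emph{Diagrams.} A diagram $\da$ is a finite simple graph with antenna, user and slot vertices. It has two roots, which may coincide, and no isolated vertex other than a root. Each antenna vertex carries a weight, which is a power of the corresponding diagonal entry of $R^{1/2}$. Each edge joins vertices of different types. It carries a nonconstant member of an orthonormal polynomial basis in the variables of that pair of types, namely $(H,Z_p)$, $Z$ or $X$.

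If $\da$ has $v$ vertices, define $[\da]_{ij}$ as $n^{1-v/2}$ times the sum of the product of all weights and edge factors, over injective labelings with roots $i,j$. By orthogonality, each labeling is correlated with $O(1)$ others. So $\E|[\da]|^2=O(n^2)$, and diagrams with different rooted graphs are uncorrelated. A \emph{remainder} is a finite combination of diagrams with coefficients $O(n^{-1/2})$.

We define links and chains recursively. A \emph{chain} of length $k\ge0$ is a concatenation of $k$ links, each in either direction, with arbitrary weights at its antenna junctions and ends. A \emph{link} is a single edge carrying $H$, $Z_p$, $Z$ or $X$, or a parallel composition of at least two pieces. Each piece is a user-to-slot chain of length at least two, except that one piece may be the edge $X$. By induction, a link has no cut vertex, and a chain of length at least two stays connected when both roots are deleted.

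The local arrays are the combinations of user-to-slot links. The fields are the combinations of user-to-slot chains of length at least two.

\emph{Power counting.} In $[\da]\cdot[\db]$, two roots are glued into a vertex $j$. In an entrywise product, both pairs of roots are glued. In either case, split the sum according to which further vertices of $\da$ and $\db$ have equal labels, and re-expand each doubled edge in the basis. The constant term deletes the edge.

Suppose that $k$ further pairs are identified and $l$ non-root vertices become isolated. Summing out the isolated vertices leaves a diagram with coefficient $O(n^{(l-k)/2})$. The constraint that their labels be distinct from the others contributes diagrams whose coefficients are smaller by a factor $n$. Only vertices shared by $\da$ and $\db$ can become isolated, and all neighbors of such a vertex are shared.

\emph{Matrix products.} There are $k+1$ shared vertices, so $l\le k+1$. If $\da$ or $\db$ is connected, equality is impossible, because the isolated set would spread to its outer root. Hence the product of a remainder with a chain or a remainder is a remainder.

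Let $\da$ be a link and $\db$ a chain of positive length, and consider the terms with $l=k$. Exactly one shared vertex $w$ is not summed out. The isolated set is closed under adjacency in the connected graph $\da-w$, and it omits the outer root of $\da$.

If $w=j$, the isolated set is therefore empty, and we get the concatenation $\da\db$. If $w\ne j$, it is all of $\da-w$, so $w$ is the outer root of $\da$ and all edges of $\da$ cancel. In $\db$, the vertex $w$ then separates $j$ from the outer root or equals that root. Since $\da$ has no cut vertex, the canceled part of $\db$ is its first link $\db_1$. Writing $\db'$ for the rest of $\db$, we obtain
\begin{equation}\label{rule}
[\da]\cdot[\db]=[\da\db]+\chi\,\E\big([\da]_{ij}[\db_1]_{ji}\big)\,[\db']+\text{remainder}.
\end{equation}
Here $\chi$ is $1/n$ times the sum of the weight of $j$ over its labels.

Rule \eqref{rule} expands every matrix polynomial in links into chains, with convergent coefficients that involve the links only through their covariances. It also determines the limit of $n^{-2}|B|^2=n^{-3/2}\tr(B\cdot B^\top)$, because chains of positive length have zero diagonal. The same derivation applies when user--slot edges carry Gaussian variables. This proves (c). Read backwards, \eqref{rule} writes every chain as a polynomial in links, so products of chains are again combinations of chains and remainders.

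\emph{Entrywise products.} For user-to-slot diagrams $l\le k$, so remainders stay remainders. Equality holds exactly when whole components of $\da$ minus its roots cancel whole components of $\db$ minus its roots. Each field chain has one such component.

Thus multiplying a parallel composition by a field chain either adds that chain as a new piece, or removes one piece and multiplies by their covariance. The edge between the roots multiplies like $x$, with $x^2=1$. This is Wick's recursion. So parallel compositions multiply as the Wick products $x^a\,{:}\xi_1\cdots\xi_k{:}$ do, with $a\in\{0,1\}$.

By orthogonality, the average entry of a composition with at least one edge tends to zero in $L^2$. This gives (a). In the Wick expansion of an odd $f$, there is no constant term. The terms with $a=0$ and $k=1$ sum to $\sum_j\E[\partial_{\xi_j}f]\xi_j$, and all other terms are links. This gives (b).

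Finally, every array generated in this way has mean square $O(n^2)$. If $B$ is null, then $|B'\cdot B|^2=\langle B,B'^\top\cdot B'\cdot B\rangle$ shows that $B'\cdot B$ is null. Entrywise products are treated in the same way.
\end{proof}

\subsection{The Reference System}
In the reference system, every $n\times T_d$ matrix polynomial decomposes as $aX+bW+\Xi$ with uncorrelated terms. We call it \emph{extrinsic} if $b=0$, and its SNR is then $a^2/\Var\Xi$.

We will also \emph{average out} auxiliary Gaussian arrays. By Wick's formula, the expectation of a matrix polynomial over an independent Gaussian array is a combination of products and normalized traces of the other arrays, with convergent coefficients \cite{ms}. The traces converge, so this expectation is a matrix polynomial in the other arrays, up to a null array.

\begin{lemma}\label{ref}
The supremum of the SNRs of extrinsic polynomials in $(Y,Y_p,M)$ is $\Gamma(\ell)$, even if independent Gaussian arrays may be used. The function $\Gamma$ is nondecreasing and left-continuous, with $0<\Gamma\le L$. The sequence $\gamma_k$ is nondecreasing and converges to a fixed point $\gamma_*\ge\gamma_p$.
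\end{lemma}
\begin{proof}
Every polynomial is a multiple of $M$ plus an extrinsic one. The best linear estimate of $X$ from $M$ and an extrinsic array of SNR $\gamma$ has MSE $1/(\ell+\gamma)$. This identifies the supremum. Averaging out auxiliary arrays preserves $a$ and $b$ and does not increase $\Var\Xi$.

A smaller $\ell$ can be simulated by scaling $M$ and adding noise, so $\Gamma$ is nondecreasing. Since $\cE$ is an infimum of continuous functions, $\Gamma$ is lower semicontinuous, and hence left-continuous. The array $Y_p^\top\cdot Y$ shows that $\Gamma>0$. Even with $G$ known, the MSE is at least $1/(\ell+\|G\|^2)$. By Gordon's inequality and Gaussian concentration, $\|G\|^2\le L+\varepsilon$ except with exponentially small probability. So $\Gamma\le L$. These properties give the convergence of \eqref{se} to a fixed point.

Now estimate $X$ linearly from $Y$ and $M$, using the channel $\widehat G_p$ and the noise covariance $I+d(R)$. This estimator is a limit of matrix polynomials. By the Marchenko--Pastur equation \cite{sb}, its limiting MSE $e$ solves
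$$e\Big(\ell+\beta\int\frac{a}{1+ae}\,\mathrm d\nu\Big)=1.$$
The left side increases with $e$. At $\ell=\lambda(\gamma_*)$, we have $e\ge\cE(\ell)=\mmse(\gamma_*)=1/(\ell+\gamma_*)$. So the right side of \eqref{gp} at $\gamma_*$ is at most $\gamma_*$, which implies $\gamma_p\le\gamma_*$.
\end{proof}

\subsection{Using the Equivalence: Proofs of Theorems~\ref{t1} and~\ref{t2}}\label{p12}
In the BPSK system, we call an array extrinsic if it is a multiple of $X$ plus a field.

\emph{Theorem~\ref{t1}.} Lemmas~\ref{ge}(c) and~\ref{ref} provide an extrinsic polynomial in $(Y,Y_p)$ with SNR arbitrarily close to $\gamma_0$. Suppose that we hold an extrinsic array $S$ with SNR $\gamma>0$. By Lemma~\ref{ge}(a), after scaling, its entries follow the law of $s=x+\xi$ with $\xi\sim\mathcal N(0,1/\gamma)$.

Choose an odd polynomial $g$ with $g(s)$ close to $\tanh(\gamma s)$ in $L^2$, and put $f(s)=g(s)-\E[g'(s)]s$. By Lemma~\ref{ge}(b), $f(S)$ is local. Rescale it to $M=\sqrt{\ell-1}\,X+B$, where $B$ is local, has variance one, and is uncorrelated with $X$.

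Since $X$, $B$ and the field in $S$ are uncorrelated, the best linear estimate from $(S,M)$ has MSE $1/(\ell+\gamma)$. This lies between $\mmse(\gamma)$ and the MSE of $g(s)$. So $\ell$ is as close to $\lambda(\gamma)$ as we wish.

Apply Lemma~\ref{ge}(c) to the pair $(X,B)$. Every extrinsic polynomial of the reference system, evaluated at the present $(Y,Y_p,M)$, is extrinsic with the same SNR. This SNR can be made arbitrarily close to $\Gamma(\ell)$. Induction and the left-continuity of $\Gamma$ give an SNR above $\gamma_k-\varepsilon$ after $k$ layers. Lemma~\ref{ge}(a) then gives the MSE and BER. \hfill$\square$

\emph{Theorem~\ref{t2}.} Let $\cA_k$ be the set of matrix polynomials in the arrays held after $k$ layers. We work up to null arrays and prove two claims by induction.
\begin{enumerate}
\item[(1$_k$)] $\cA_k$ is generated by $Y$, $Y_p$ and finitely many local arrays $B_j$. Each $B_j$ is an odd entrywise polynomial in extrinsic members of $\cA_{k-1}$.
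\item[(2$_k$)] Every extrinsic member of $\cA_k$ has SNR at most $\gamma_k$.
\end{enumerate}
For $k=0$ there are no $B_j$, and (2$_0$) follows from Lemmas~\ref{ge}(c) and~\ref{ref}.

Assume both claims at $k$. By Lemma~\ref{ge}(c), an $n\times T_d$ member of $\cA_k$ is a combination of the $B_j$ plus an extrinsic member. It is therefore an odd entrywise polynomial in extrinsic members of $\cA_k$. By Lemma~\ref{ge}(a), finitely many extrinsic arrays form a vector Gaussian channel with input $x$. Their best linear combination is a sufficient statistic, with SNR $\gamma'\le\gamma_k$. This proves the theorem for $k$ layers. The sign causes no difficulty, because a polynomial of this channel's output that is not almost surely zero is almost surely nonzero.

An array stored in the next layer has the form $f(S_1,\dots,S_q)$, with the $S_j$ extrinsic. Subtracting $\sum_j\E[\partial_jf]S_j$ makes it local and does not change $\cA_{k+1}$. This gives (1$_{k+1}$).

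Consider any combination $aX+B$ of the local generators, with $B$ uncorrelated with $X$. It is a function of a vector Gaussian channel with SNR $\gamma'\le\gamma_k$, and $B$ is uncorrelated with the noise of that channel. Linear estimation from both gives
$$1+\gamma'+a^2/\Var B\le1/\mmse(\gamma').$$
Thus $1+a^2/\Var B\le\lambda(\gamma_k)$. After a change of basis, the generators have the covariances of one array $\sqrt{\ell-1}\,X+W$ with $\ell\le\lambda(\gamma_k)$, together with independent noise arrays. Lemmas~\ref{ge}(c) and~\ref{ref} now give (2$_{k+1}$). \hfill$\square$

\subsection{Proofs of Theorem~\ref{t3} and Corollary~\ref{cor}}\label{p3}
Let $\cE_n(\ell)$ be the minimum MSE per entry in the reference system, over all estimators. The next proof uses Langevin dynamics in the way that is customary for convex matrix models \cite{gs,jek}.

\begin{lemma}\label{conv}
For $\ell>\kappa$, $\cE_n(\ell)\to\cE(\ell)$. On this range $\Gamma$ is locally Lipschitz, and almost everywhere
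\begin{equation}\label{slope}
\Gamma'\le\frac{(\Gamma+\kappa)(L-\Gamma)}{(\ell-\kappa)(\ell+L)}.
\end{equation}
\end{lemma}
\begin{proof}
Write $G=\widehat G_p+d(R)^{1/2}\theta_1$ and $X=\E[X|M]+\sqrt{n/\ell}\,\theta_2$. The posterior of $\theta=(\theta_1,\theta_2)$ is proportional to $e^{-n\cV_0}$, where
$$\cV_0=\tfrac12|\theta|^2+\tfrac12|E|^2,\qquad E:=(Y-GX)/\sqrt n.$$
Choose $b>\sqrt\beta+\sqrt{\tau_d}$ with $q^2:=b^2d(r_{\max})/\ell<1$, and put
$$\cV:=\tfrac12|\theta|^2+\max_{\|O\|\le b}\big\{\langle O,E\rangle-\tfrac12|O|^2\big\}.$$
For fixed $O$, the Hessian of $\langle O,E\rangle$ in a direction $(u_1,u_2)$ is at least $-2q|u_1||u_2|$. So $\cV$ is $(1-q)$-strongly convex, and $\cV-\frac12(1-q^2)|\theta_2|^2$ is convex.

Under the joint law of $\theta$ and the observations, $E=Z/\sqrt n$. Thus $\nabla\cV=\nabla\cV_0$ outside the exponentially unlikely event $\|Z\|>b\sqrt n$. By \eqref{lsi}, the $W_2$ distance from the posterior to the law proportional to $e^{-n\cV}$ has exponentially small moments. Under the latter law, the Pr\'ekopa and Brascamp--Lieb theorems give $\Cov X\preceq I/(\ell(1-q^2))$. Conditioning on $G$ bounds the true posterior covariance from below.

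Letting $b$ decrease, we find that the eigenvalues of the posterior covariance of $X$ lie within any fixed $\varepsilon$ of
$$[e_-,e_+]:=\big[(\ell+L)^{-1},(\ell-\kappa)^{-1}\big],$$
except with exponentially small probability. By \eqref{immse}, locally uniformly in $\ell$,
\begin{equation}\label{ric}
0\le-\cE_n'\le(e_-+e_+)\cE_n-e_-e_++o(1).
\end{equation}

Let $\mathrm d\theta(t)=-\nabla\cV_0\,\mathrm dt+\sqrt{2/n}\,\mathrm dB_t$ be the stationary Langevin diffusion of the posterior. Let $\mathcal K$ be a product of operator norm balls of constant radius that contains $\theta(t)$ except with exponentially small probability. Outside an exponentially unlikely event for the observations, $\nabla\cV$ is $C$-Lipschitz on $\mathcal K$.

Starting from zero, run the projected scheme
$$\theta^{k+1}=\Pi_{\mathcal K}\big(\theta^k-h\nabla\cV(\theta^k)+\sqrt{2/n}\,(B_{(k+1)h}-B_{kh})\big).$$
For small fixed $h$, the gradient step contracts distances in $\mathcal K$ by the factor $1-(1-q)h/2$. The drift of $\theta(t)$ varies by $C\sqrt{hn}$ in $L^2$ during one step. Hence the $L^2$ distances $\delta_k$ between $\theta^k$ and $\theta(kh)$ satisfy
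$$\delta_{k+1}\le(1-(1-q)h/2)\,\delta_k+Ch^{3/2}\sqrt n.$$
So $\delta_k\le\varepsilon\sqrt n$ for some $h$ and $k$ independent of $n$. The average of $\theta^k$ over the Brownian increments is then within $\varepsilon\sqrt n$ of the posterior mean.

The scheme uses only sums, products, continuous functions of $R$, and clipping of singular values. The matrices involved have bounded norm, except with exponentially small probability. By the Weierstrass theorem, $\sqrt n\,\theta^k$ is approximated by matrix polynomials in the observations and the increments. Averaging out the increments gives $\cE\le\liminf\cE_n$. The bound $\limsup\cE_n\le\cE$ is immediate. Integrating \eqref{ric} and passing to the limit gives \eqref{slope}.
\end{proof}

The link to BPSK data is the following identity, proved in the Appendix. Write $h$ for differential entropy and $\iota(\gamma)$ for the mutual information of one BPSK symbol at SNR $\gamma$. Put
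$$c(\ell):=\max_{\gamma\ge0}\big\{\iota(\gamma)-\tfrac12\log(1+\gamma/\ell)\big\}.$$
Since $\iota'=\frac12\mmse$, the maximum is attained at $\gamma=\lambda^{-1}(\ell)$.

\begin{proposition}\label{red}
Let $U=\sqrt s\,X+W'$ with $s\in[0,1]$. For every sufficiently large constant $\bar\ell$, independent of $s$,
$$h(Y,U|Y_p)=\min_{1\le\ell\le\bar\ell}\big\{h_{\rm ref}(Y,U|Y_p,M)+nT_d\,c(\ell)\big\}+o(n^2).$$
The left side refers to the BPSK system, and $h_{\rm ref}$ to the reference system with parameter $\ell$.
\end{proposition}

\emph{Theorem~\ref{t3}.} Let $\ell_*=\lambda(\gamma_*)$, take $\bar\ell>\ell_*$, and put $\Phi_n(\ell)=h_{\rm ref}(Y|Y_p,M)/(nT_d)+c(\ell)$. Since
$$h_{\rm ref}(Y|Y_p,M)=h_{\rm ref}(Y|Y_p)-I(X;M)+I(X;M|Y,Y_p),$$
equation \eqref{immse} gives
$$2\Phi_n'(\ell)=\cE_n(\ell)-\frac1{\ell+\lambda^{-1}(\ell)}.$$
By (i), Lemma~\ref{conv} applies on $[\ell_*,\infty)$. By (ii), continuity and $\Gamma\le L$, we have $\Gamma(\ell)<\lambda^{-1}(\ell)$ for $\ell>\ell_*$. So $\Phi_n(\ell)-\Phi_n(\ell_*)$ converges uniformly on $[\ell_*,\bar\ell]$ to a strictly increasing function.

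Apply Proposition~\ref{red} at $s$ and at $0$. We obtain
\begin{align*}
\frac s2\,\mathrm{MSE}_{\rm opt}&\ge\frac{I(X;U|Y,Y_p)}{nT_d}
=\min_\ell\Big\{\Phi_n(\ell)+\frac12\int_\ell^{\ell+s}\cE_n\Big\}-\min_\ell\Phi_n+o(1)\\
&\ge\frac s2\,\cE_n(\ell_{n,s}+s)-o(1),
\end{align*}
where $\ell_{n,s}$ attains the first minimum. Since $\Phi_n(\ell_{n,s})\le\Phi_n(\ell_*)+s/2$, we have $\limsup_{s\to0}\limsup_n\ell_{n,s}\le\ell_*$. As $\cE_n$ is decreasing,
$$\liminf_n\mathrm{MSE}_{\rm opt}\ge\cE(\ell_*)=\mmse(\gamma_*).$$
Theorem~\ref{t1} gives the matching upper bound.

Let $\bar x$ be the posterior mean of one symbol and $\hat x$ the estimate of the proposed receiver. By orthogonality, $\E(\hat x-\bar x)^2\to\mmse(\gamma)-\mmse(\gamma_*)$. Moreover, $\mathrm{BER}_{\rm opt}=\frac12\E(1-|\bar x|)$, while $\frac12\E(1-|\hat x|)\to Q(\sqrt\gamma)$. Letting $\gamma\uparrow\gamma_*$ proves the BER claim.

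Finally, assume \eqref{cond}. Every fixed point $\gamma\ge\gamma_*$ lies in $[\gamma_p,L]$, so (i) holds. At such a point, with $\ell=\lambda(\gamma)$, the right side of \eqref{slope} is less than $1/(\ell+L)$. By \eqref{scalar}, $(\lambda^{-1})'(\ell)>1/(\ell+\gamma)\ge1/(\ell+L)$. Hence the continuous function $\Gamma-\lambda^{-1}$ is strictly decreasing near each of its zeros in $[\ell_*,\infty)$. It therefore has only one, which is (ii). \hfill$\square$

\emph{Corollary~\ref{cor}.} For (a), $\kappa$ and $L$ vanish as $\rho\to0$, while $\lambda\ge1$.

For the other cases, note that $d(r)\le\delta:=\alpha/((1-\alpha)\tau_d)$. Put $e=\mmse(\gamma_p)$, so that $\gamma_pe\le1/2$ by \eqref{scalar}. Then \eqref{gp} gives $\beta\int ae/(1+ae)\,\mathrm d\nu\le1/2$. In case (b), this forces $\rho e$ to stay bounded as $\rho\to\infty$, and so $\gamma_p\ge\rho/C$. Thus $\lambda(\gamma_p)$ grows exponentially in $\rho$, while the right side of \eqref{cond} is $O(\rho^2)$.

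Equation \eqref{gp} and $\gamma_pe\le1/2$ also give $(1+\delta)\gamma_p\ge\rho_d(\beta-r_{\max}/2)-\beta\delta$. Given $\varepsilon\in(0,1)$, take $\beta/r_{\max}$ large and then $\alpha$ small. We get $\kappa\le\varepsilon$ and $L-\gamma_p\le\varepsilon(1+\gamma_p)$ for all $\rho$. The right side of \eqref{cond} is then at most $2\varepsilon(1+\gamma)^2$. Since $\inf_\gamma\lambda(\gamma)/(1+\gamma)^2>0$, (c) follows. \hfill$\square$

\section{Conclusion}\label{concl}
For joint channel estimation and detection, the BPSK alphabet acts as a superimposed pilot whose strength obeys a scalar recursion. This gives a cubic-time receiver with an exactly known error rate. The receiver is optimal among polynomial iterations at all parameter values, and among all receivers under the conditions of Theorem~\ref{t3}. It remains open whether condition (i) can be dropped, which would follow if matrix polynomials were optimal in the reference system for every $\ell$. Transmit correlation and the degrees needed at practical sizes are further topics for study.

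\appendix[Proof of Proposition~\ref{red}]
We replace the BPSK columns by Gaussian ones, one at a time. Given the other columns, each column sees a linear channel with colored Gaussian noise (Lemma~\ref{clt}). On that channel, BPSK is equivalent to a Gaussian input with side information (Lemma~\ref{lin}).

Let $V,V'\in\mathbb R^d$, and let $Z$ be standard Gaussian and independent of $(V,V',\cO)$. The HWI inequality \cite{ov}, with Fisher information at most $d$, gives
\begin{equation}\label{hwi}
|h(V+Z|\cO)-h(V'+Z|\cO)|\le\big(d\,\E|V-V'|^2\big)^{1/2}.
\end{equation}
We may therefore clip the singular values of $H/\sqrt n$ at $2+\sqrt\beta$, so that $\|G\|\le C$ surely.

\subsection{Stability and Lipschitz Approximation}
Let $N$ be $n$ or $n^2$. Let $F$ be a random vector with $|F|^2\le CN$, and $\cO$ an observation. Write $\mmse(F|\cO)=\E|F-\E[F|\cO]|^2$ and
$$\delta(\eta):=\mmse(F|\cO)-\mmse(F|\cO,\sqrt\eta F+Z).$$
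We call $F$ \emph{stable} given $\cO$ if $\lim_{\eta\to0}\limsup_n\delta(\eta)/N=0$.

A function $V$ of a standard Gaussian vector $\omega$ is \emph{regular} if $\E|V(\omega)-V(\omega')|^2=o(N)$ for all couplings of two copies with $\E|\omega-\omega'|^2=o(N)$. Lipschitz functions are regular. So is the vector of signs of $O(N)$ coordinates, which is how we represent BPSK symbols. Part (b) below is the contact point device of \cite{mou}.

\begin{lemma}\label{stab}
\begin{enumerate}
\item[(a)] If $F$ is stable given $\cO$ and $I(F;\cO'|\cO)=o(N)$, then $\E|\E[F|\cO,\cO']-\E[F|\cO]|^2=o(N)$.
\item[(b)] Fix a small $\varepsilon>0$ and let $\phi(u)=I(F;\sqrt uF+Z|\cO)/N$. If $u$ minimizes $\phi(u)+(u/\varepsilon-1)^2$ up to $o(1)$, then $F$ is stable given $(\cO,\sqrt uF+Z)$. For an exact minimizer, $\delta(\eta)\le16N\eta/\varepsilon^2$ when $\eta\le\varepsilon/4$.
\item[(c)] Let $V$ be regular with $|V|^2\le CN$. For each $\eta>0$, there are maps $f$, with Lipschitz constant independent of $n$, such that $\E|V-f(\omega)|^2\le\eta N$ for large $n$.
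\item[(d)] Let $\cO=V+Z$ have dimension $O(N)$, with $(F,V)$ regular in $\omega$. If $F$ is stable given $\cO$, then $\E[F|\cO]$ is regular in $(\omega,Z)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Let $F_\eta=\sqrt\eta F+Z$. By \eqref{immse} and the chain rule,
$$\frac\eta2\mmse(F|\cO,\cO')\ge I(F;F_\eta|\cO,\cO')\ge I(F;F_\eta|\cO)-o(N)\ge\frac\eta2\big(\mmse(F|\cO)-\delta(\eta)\big)-o(N).$$
The decrease in MMSE is the quantity to be bounded.

(b) Since $0\le\phi'\le C$, we have $u\in[\varepsilon/2,2\varepsilon]$. Minimality and concavity give
$$-8\eta^2/\varepsilon^2-o(1)\le\phi(u+2\eta)+\phi(u-2\eta)-2\phi(u)\le-\eta\big(\phi'(u)-\phi'(u+\eta)\big)=-\frac{\eta\,\delta(\eta)}{2N}.$$

(c) There is a constant $K$ such that, for large $n$, every coupling satisfies $\E[|V-V'|^2-K^2|\omega-\omega'|^2]\le\eta N$. Otherwise, letting $K\to\infty$ along a subsequence would contradict regularity. Apply Kantorovich duality \cite[Thm.~5.10]{vil} to the law of $(\omega,V)$. It gives a function $a\ge0$ with $\E a\le\eta N$ such that, on a set of full measure,
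$$|V(\omega)-V(\omega')|^2\le K^2|\omega-\omega'|^2+a(\omega)+a(\omega').$$
Let the $e_\omega$ be orthonormal vectors in an auxiliary Hilbert space. The map $(K\omega,\sqrt{a(\omega)}\,e_\omega)\mapsto V(\omega)$ is $1$-Lipschitz. Extend it by Kirszbraun's theorem, and let $f(\omega)$ be its value at $(K\omega,0)$.

(d) Take a coupling of $(\omega,Z)$ and $(\omega',Z')$ at mean square distance $o(N)$. Put $\cO_1=V+\sqrt{1-\eta}\,Z$ and $\cO_2=\cO_1+\sqrt\eta\,Z_2$, and likewise for the primed copy, with fresh independent $Z_2,Z_2'$. Let $\eta\to0$ slowly.

Reducing the noise variance from $1$ to $1-\eta$ adds at most $C\eta N$ nats about $\omega$. Given $(\cO_1,\cO_2)$, the observation $\cO_2'$ adds at most $\E|\cO_1-\cO_1'|^2/(2\eta)$. So $I(\omega;\cO_2'|\cO_2)=o(N)$, and the same holds with the copies exchanged. By (a) and $\E|F-F'|^2=o(N)$, the posterior means at $\cO_2$ and $\cO_2'$ differ by $o(N)$ in mean square.

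The same is true of $\cO$ and $\cO_2$, because their average is sufficient for $\omega$ and has noise variance at least $1-\eta$. It is also true of $\cO'$ and $\cO_2'$. The triangle inequality concludes.
\end{proof}

\subsection{The Linear Channel}
For rotationally invariant matrices, the next formula is a form of the replica prediction of \cite{tcvs}, which was proved under a high-temperature condition in \cite{lfsw}. Our matrices are only permutation invariant. Here $x$ is a BPSK vector of length $n$, and $\ntr=n^{-1}\tr$.

\begin{lemma}\label{lin}
Let $0\preceq S(\omega)\preceq L_0I$, with $\sqrt nS$ regular for $N=n^2$. Suppose that permutations act on $\omega$ by isometries, and thereby on $S$ by conjugation. If $\bar\ell\ge\lambda(L_0+1)+1$, then
$$\E\,\cI(S)=\min_{1\le\ell\le\bar\ell}\big\{\tfrac12\E\log\det(I+S/\ell)+nc(\ell)\big\}+o(n).$$
\end{lemma}
\begin{proof}
Replacing $S$ by $S'$ changes each side by at most $\sqrt n\,\E|S-S'|$. So we may assume that $\sqrt nS$ is $C$-Lipschitz: apply Lemma~\ref{stab}(c), average over permutations, and project on $\{0\preceq S\preceq L_0I\}$.

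For fixed $S$, put $\bar\Sigma=\E\Sigma$, $\tilde\Sigma=\Sigma-\bar\Sigma$ and $\Lambda(S)=\bar\Sigma^{-1}-S$. By \eqref{immse},
\begin{equation}\label{dl}
D\Lambda[\Delta]=\bar\Sigma^{-1}\,\E[\tilde\Sigma\Delta\tilde\Sigma]\,\bar\Sigma^{-1}.
\end{equation}
Thus $\Lambda$ is monotone, and $I\preceq\Lambda(S)\preceq\lambda(\|S\|)I$.

\emph{Step 1.} Suppose that $x$, given $S$ and the channel output, satisfies $\delta(\eta)\le C\eta n$ for small $\eta$. We show that $\E|\Lambda(S)-\lambda_nI|^2=o(n)$ for some number $\lambda_n$.

We first prove that the nuclear norm satisfies $\E\|D\Lambda\|_1=o(n^2)$. By \eqref{dl}, $\|D\Lambda\|_1\le C\|\E[\tilde\Sigma\otimes\tilde\Sigma]\|_1\le Cn^2$. Let $\delta_S$ be the version of $\delta$ conditional on $S$. Markov's inequality for $\sum_j2^j\delta_S(4^{-j})/n$ reduces the claim to deterministic sequences $S$ for which $x$ is stable.

For such a sequence, an extra observation of $x$ along the top eigenvector of $\Sigma$, in unit noise, carries $O(\log n)$ nats. It lowers the MMSE by at least $\E\|\Sigma\|-1$. By Lemma~\ref{stab}(a), $\E|\Sigma|^2\le n\,\E\|\Sigma\|=o(n^2)$.

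Let $e$ be the error of the posterior mean. By Lemma~\ref{stab}(c) and (d), $\E|e-f|^2\le\eta n$ for a centered $K$-Lipschitz function $f$ of Gaussian variables. We have $\E[\tilde\Sigma\otimes\tilde\Sigma]=\E[\tilde\Sigma\otimes ee^\top]$. Replacing $e$ by $f$ costs at most $C\sqrt\eta\,n^2$ in nuclear norm.

Two applications of the Gaussian Poincar\'e inequality give $\Var(f^\top Bf)\le4K^4|B|^2$ for every matrix $B$. Therefore
$$\|\E[\tilde\Sigma\otimes ff^\top]\|_1\le n\,|\E[\tilde\Sigma\otimes ff^\top]|\le2nK^2(\E|\Sigma|^2)^{1/2}=o(n^2).$$
Letting $\eta\to0$ proves the nuclear norm claim.

Next, $V=\sqrt n\,\Lambda(S(\omega))$ is regular for $N=n^2$. Indeed, for a close coupling, put $S''=S+(S'-S)_+=S'+(S-S')_+$. Passing from $S$ to $S''$ adds at most $\frac12\E\tr(S'-S)_+=o(n)$ nats. By Lemma~\ref{stab}(a), the bounded positive semidefinite matrix $\bar\Sigma(S)-\bar\Sigma(S'')$ has mean trace $o(n)$. The same holds for $S'$, and $\bar\Sigma^{-1}$ is bounded.

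For any $K$-Lipschitz $f$, the Gaussian covariance identity gives
$$\E\langle V-\E V,f\rangle=\int_0^1\E\langle DV(\omega),Df(\omega_t)\rangle\,\mathrm dt\le CK\,\E\|D\Lambda\|_1=o(n^2),$$
where $\omega_t$ is a copy of $\omega$ with correlation $t$. Taking $f$ close to $V$ shows that $\E|\Lambda-\E\Lambda|^2=o(n)$. Finally, $\E\Lambda$ is bounded and commutes with permutations. It is thus a scalar matrix plus a bounded matrix of rank one.

\emph{Step 2.} For $t\in[0,1]$, define
$$J=(S+\ell I)^{-1},\quad\bar\jmath=\E\,\ntr J,\quad J_t=tJ+(1-t)\bar\jmath I,\quad S_t=J_t^{-1}-\ell I.$$
Then $S_t$ satisfies the same hypotheses as $S$. Let $\Psi(t)$ be the minimum, over $\ell\in[1,\bar\ell]$ and $u\ge0$, of
$$\Phi=n^{-1}\E\,\cI(S_t+uI)+\tfrac12\E\,\ntr(\log J_t-\log J)+(u/\varepsilon-1)^2.$$
Since $\E\,\ntr J_t=\E\,\ntr J$, the derivatives in $t$ and in $\ell$ both have the form
$$\partial\Phi=\tfrac12\E\,\ntr[(\bar\Sigma-J_t)\,\partial S_t].$$
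At a minimizer, Lemma~\ref{stab}(b) and Step 1 apply to $S_t+uI$. So, with error $o(1)$, we may replace $\bar\Sigma-J_t$ by $(\ell-\ell')J_t(S_t+\ell'I)^{-1}$, where $\ell'=u+\lambda_n\in[1,\bar\ell]$.

Let $w=\E\,\ntr(J-\bar\jmath I)^2$. Convexity of the square and $J_t\preceq I$ give
$$\partial_\ell S_t=J_t^{-2}\big(tJ^2+(1-t)(\E\,\ntr J^2)I\big)-I\succeq(1-t)wI.$$
Minimality gives $(\ell'-\ell)\partial_\ell\Phi\ge0$, so $(1-t)w(\ell-\ell')^2\to0$. Hence $|\partial_t\Phi|\le C|\ell-\ell'|\sqrt w+o(1)\to0$ for each $t<1$. The functions $\Psi$ are uniformly Lipschitz, and $\Psi'$ equals $\partial_t\Phi$ at a minimizer for almost every $t$. Thus $\Psi(1)-\Psi(0)\to0$.

\emph{Step 3.} Write $S_0=gI$, where $g=1/\bar\jmath-\ell\in[0,L_0]$. Letting $\varepsilon\to0$ gives $\E\,\cI(S)/n=\min_\ell p(\ell)+o(1)$, with
$$p(\ell)=\iota(g)-\tfrac12\log(1+g/\ell)+\tfrac12\E\,\ntr\log(I+S/\ell).$$
The first two terms are at most $c(\ell)$, with equality if $\ell=\lambda(g)$. Moreover,
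$$p'(\ell)=\frac w{2\bar\jmath^{\,2}}\Big(\mmse(g)-\frac1{g+\ell}\Big).$$
If $w>0$, then $p'$ has the sign of $\ell-\lambda(g)$, and $\lambda(g)\in[1,\bar\ell]$. So every minimizer has $\ell=\lambda(g)$. If $w=0$, then $g$ and $p$ are constant, and we choose $\ell=\lambda(g)$.
\end{proof}

\subsection{The Channel Error Acts as Gaussian Noise}
From now on, $F=\sqrt n\,(G,GG^\top)$ and $N=n^2$. The next statement is a conditional central limit theorem, in the spirit of \cite{ree}.

\begin{lemma}\label{clt}
Let $F$ be stable given $\cO$. Put $\widehat G=\E[G|\cO]$, $\Delta=G-\widehat G$ and $K=\E[\Delta\Delta^\top|\cO]$. Let $x$ be a BPSK or standard Gaussian vector, independent of $(G,\cO)$. There is a coupling with a standard Gaussian vector $g$, independent of $(x,\cO)$, such that $\E|\Delta x-K^{1/2}g|^2=o(n)$.
\end{lemma}
\begin{proof}
For a fixed vector $v$, let $\psi(v)$ be the $W_2$ distance between the law of $\Delta v$ given $\cO$ and $\mathcal N(0,K)$. We need $\E\psi(x)^2=o(n)$.

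Since $\psi$ is $C$-Lipschitz, we may assume by approximation that the $x_i$ have mean zero, variance one, and a density bounded above and below on a compact interval. Then $\E[x_i\varphi(x_i)]=\E[w(x_i)\varphi'(x_i)]$ for a bounded function $w$ of mean one. Let $\Omega=\mathrm{diag}(w(x_i))$.

Let $p$ be the density, given $\cO$, of $(\tilde x,q)=(x,\Delta x)+\sqrt\theta\,Z$. Its Fisher information is at most $(m+n)/\theta$ and has derivative $-\E|\nabla^2\log p|^2$ in $\theta$. So, for fixed $\theta_0>0$, some $\theta\in[\theta_0,2\theta_0]$ gives $\E|Df|^2=O(n)$, where
$$f=\nabla_q\log p+(K+\theta I)^{-1}q.$$
Integration by parts in $q$, in $Z$ and in $x$ gives
\begin{equation}\label{stein}
\E[f^\top(K+\theta I)f]=\E\langle\Delta\Omega,D_{\tilde x}f\rangle+\E\langle\Delta\Omega\Delta^\top-K,D_qf\rangle.
\end{equation}

Enlarge $\cO$ to $\cO^+$ as follows. Add $k=\lceil\sqrt n\rceil$ triples $(x,\tilde x,q)$, drawn independently with the same $\Delta$ and including the present one. Also add $\sqrt{un}\,G+Z'$. By \eqref{immse}, we can choose $u\le n^{-1/4}$ so that $\E|\Cov(G|\cO^+)|^2\le Cn^{1/4}$. The added information is $o(n^2)$. By Lemma~\ref{stab}(a), both $\Delta_+:=\E[\Delta|\cO^+]$ and $\E[\Delta\Delta^\top|\cO^+]-K$ have mean square $o(n)$.

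Let $K_i$ be the covariance of column $i$ of $G$ given $\cO^+$. Then
$$\E[\Delta(\Omega-I)\Delta^\top|\cO^+]=\Delta_+(\Omega-I)\Delta_+^\top+\sum_i(\Omega_{ii}-1)K_i.$$
The values $\Omega_{ii}-1$ of all the triples form a $k\times n$ matrix with bounded, centered, iid entries. Its norm is at most $C\sqrt n$, except with exponentially small probability. The triples are exchangeable, so the last sum has mean square at most $(Cn/k)\,\E\sum_i|K_i|^2+o(1)=o(n)$.

Conditioning on $\cO^+$ in \eqref{stein} now gives $\E|f|^2=o(n)$. By \eqref{lsi}, the law of $q$ given $(\tilde x,\cO)$ is at mean square $W_2$ distance $o(n)$ from $\mathcal N(0,K+\theta I)$. Since $\E|q-\Delta\tilde x|^2+\E|x-\tilde x|^2\le C\theta n$, we get $\E\psi(x)^2\le C\theta_0n+o(n)$. Let $\theta_0\to0$.
\end{proof}

\subsection{Replacing the Columns}
In hybrid system $k$, the first $k$ columns $x_t$ of $X$ are Gaussian and the others are BPSK. Each Gaussian column has side information $\mu_t=\sqrt{\ell_t-1}\,x_t+w_t$, with $w_t$ standard Gaussian. Let $\Psi_k$ be the minimum, over $\ell_1,\dots,\ell_k\in[1,\bar\ell]$ and $u\ge0$, of
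$$h(Y,U|Y_p,\mu)+I(F;\sqrt uF+Z'|Y,U,Y_p,\mu)+n\sum_{t\le k}c(\ell_t)+n^2(u/\varepsilon-1)^2.$$
Up to a constant, the first two terms equal $h(Y,U,\sqrt uF+Z'|Y_p,\mu)$.

Take a minimizer for $\Psi_{k-1}$ or for $\Psi_k$. Let $\cO$ consist of all observations, including $\sqrt uF+Z'$, except those of column $k$. Removing one column changes the information term by $O(n)$, uniformly in $u$. By Lemma~\ref{stab}(b), $F$ is stable given $\cO$.

The noiseless part of $\cO$ is regular, because $\|G\|\le C$ and $\|X\|\le C\sqrt n$ except with exponentially small probability. Let
$$S=\widehat G^\top(I+K)^{-1}\widehat G+sI.$$
By Lemma~\ref{stab}(d), $\sqrt nS$ is regular. The matrix $S$ is also bounded and equivariant under permutations of the users, so Lemma~\ref{lin} applies to it.

By Lemma~\ref{clt} and \eqref{hwi}, the conditional entropy of column $k$ of $(Y,U)$ is, up to $o(n)$,
$$h_0+\E\,\cI(S)\quad\text{for BPSK},\qquad h_0+\tfrac12\E\log\det(I+S/\ell_k)\quad\text{for a Gaussian column given }\mu_k.$$
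Here $h_0=\frac12\E\log\det(I+K)+\frac{m+n}2\log(2\pi e)$, and the error is uniform in $\ell_k$.

By Lemma~\ref{lin}, at a minimizer for $\Psi_{k-1}$ we can make column $k$ Gaussian, with a suitable $\ell_k$, at a cost of $o(n)$. At a minimizer for $\Psi_k$, we can make it BPSK at a cost of at most $o(n)$. This holds along every sequence $k=k_n$, so $\max_k|\Psi_k-\Psi_{k-1}|=o(n)$ and $\Psi_0-\Psi_{T_d}=o(n^2)$. The terms involving $u$ contribute $O(\varepsilon n^2)$, and we let $\varepsilon\to0$.

It remains to show that the $\ell_t$ can be taken equal. In the Gaussian system,
$$h(Y,U|Y_p,\mu)=h(Y,U|Y_p)+I(X;\mu|Y,U,Y_p)-\frac n2\sum_t\log\ell_t.$$
By \eqref{immse}, its mixed derivative in $\ell_t$ and $\ell_{t'}$, for $t\ne t'$, is $-\frac12\E|\Cov(x_t,x_{t'}|Y,U,Y_p,\mu)|^2\le0$. The objective is therefore submodular, and the coordinatewise maximum of two minimizers is a minimizer. It is also symmetric in the $\ell_t$. The coordinatewise maximum over all permutations of one minimizer is thus a constant minimizer. \hfill$\square$

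\end{document}
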